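# Price of information in long games of chance: a one-pot ceiling against a learning crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamberi, Annibale and Vivo priced a string of past outcomes in a game where players pay a unit fee, bet on a coin and share the pot. Their uninformed players never learn, so the value of the data is proportional to the number of rounds. We determine how much of this value survives learning, for independent tosses of a coin of unknown bias. We construct a strategy for a crowd of $n$ players against which a bettor with one ticket per round gains at most $n+O(\log n)$ in expectation, or one pot, over any number of rounds and even with exact knowledge of the bias. For fixed $k$ and to leading order, $k$ bettors placing identical bets also gain at most one pot in total, and a team of $k$ that never bets against itself gains at most $1+\frac13+\dots+\frac1{2k-1}$ pots. When the informed players may skip rounds and the crowd learns from outcomes only, we compute the large-$n$ limit of their guaranteed gain for every continuous prior density. The constants above are then optimal, and are approached for priors concentrated near a fair coin. In the same setting, if the string and the game are both much longer than $n^2$, selling a copy to a buyer who then bets like the seller creates no surplus to leading order. Finally, for large $n$ and priors supported away from $0$ and $1$, a ceiling of order $n$ holds in a suitable exact Bayes–Nash equilibrium, whatever the length of the sub-string sold.

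## I. Introduction

Kelly's gambler [1] gave information one of its first monetary interpretations. A bettor who can stake any amount at fair odds converts each bit of advance knowledge into a doubling of capital. Many contests are less accommodating. Stakes come in indivisible tickets, winners are paid from the losers' fees, and the losers see the outcomes too. In such a contest private data are perishable, since each round teaches everybody part of what the data holder knows.

Gamberi, Annibale and Vivo [2] proposed a simple model for pricing data in a contest of this kind. There, $N$ players pay a fee to bet on a coin, and the winners share the pot. One player owns $R$ past outcomes and may sell some of them to another. The seller's loss and the buyer's gain bound a range of fair prices, and above a critical $N$ competition between the two no longer blocks the sale.

All estimates in [2] are frozen when play begins, so the expected gain over $M$ rounds is $M$ times that of one round. The assumption behind this is $M\ll R$. It justifies freezing the data holder's estimate, but the other players start with no data and can learn from the first toss. Memory effects, skipped rounds, non-identical betting rules and multiple buyers are all left as open directions in [2].

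We ask how far the price of the data can be pushed by lengthening the string, lengthening the game, or selling copies. Against a suitable crowd of $n$ uninformed players, there is a ceiling equal to the fees that the crowd pays in a *single* round.

The reason is the indivisible ticket. Suppose that $J$ members of the crowd back Heads, which has probability $p$. An extra ticket on Heads is profitable only if $p>(J+1)/(n+1)$, and one on Tails only if $p<J/(n+1)$. The crowd thus quotes a bid–ask spread of width $1/(n+1)$, although nobody takes a commission. Its estimation error after $t$ rounds is of order $t^{-1/2}$, so it enters the spread after about $n^2$ rounds. The errors up to that time sum to order $n$.

The difficulty is to keep $p$ well inside the spread. The $n+1$ possible spreads tile $[0,1]$, so a deterministic split leaves no margin when $p$ is near an endpoint. If instead every member backs Heads independently with probability $p$, an extra ticket on Heads loses only $(1-p)^{n+1}$ on average, and the margin is exponentially small. Our crowd lets just one member randomize, which moves the spread continuously and preserves most of its width.

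Section II discusses earlier work, and Section III defines the game and the prices. Section IV states the results. We prove the ceiling in Section V, the matching limit theorem in Section VI, and the equilibrium bound in Section VII. Section VIII lists open questions, and three Appendices contain supporting calculations.

## II. Related Works

The closest sequel to [2] is by Casaburi, Piccioli and Vivo [3]. They give the crowd a public string and derive price ranges from subjective Nash equilibria. Their game has one round, and their least informed players all use the same strategy. Selling information to a competitor is also studied in [4]. In financial markets, Admati and Pfleiderer [5] compared selling information with trading on it, and showed that competition from buyers can remove the incentive to sell.

The effect of a bettor's own stake on parimutuel odds goes back to Isaacs [6]; see [7] for an equilibrium treatment. Moffitt and Ziemba [8] showed that a lottery syndicate can beat an uncoordinated crowd with no private information. The use of a spread as protection from informed traders is due to Glosten and Milgrom [9], among others.

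The nearest precedent for a bounded value comes from repeated bidding games. With continuous bids, an insider's gain grows as the square root of the number of rounds [10]. Marino and De Meyer [11] and Domansky [12] found that it stays bounded with discrete bids, and Sandomirskiy [13] identified a general class of games with this property. The idea that discreteness can bound an insider's gain belongs to these works. Their uninformed player learns from the insider's *actions*. Our crowd sees only the coin, and never learns its bias exactly.

Our ceiling is not explained by a bound on the information in the string, which grows as $\frac12\log R$ [14]. The relevant quantity is a total of estimation errors beyond a tolerance, similar to the number of $\varepsilon$-misses studied by Hjort and Fenstad [15]. We control it with Spitzer's identity [16] and Kingman's inequality [17].

## III. Information-Trading Games with a Learning Crowd

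### A. Betting against the crowd

Given the bias $\rho$, the outcomes $\sigma_t$ are independent and show Heads with probability $\rho$. Bets are placed at $t=0,\dots,M-1$, where $M\le\infty$. Let $S_t$ count the Heads among $\sigma_0,\dots,\sigma_{t-1}$.

There are $N=n+k$ players. The $n$ members of the *crowd* bet in every round. The $k$ *insiders* hold the string $\sigma_{-R},\dots,\sigma_{-1}$, and $R=\infty$ means that they know $\rho$. In each round an insider buys one ticket or passes. A ticket costs $1$, and the fees of the round are divided equally among its winners, if there are any. We call the amount $n$ *one pot*.

As in the general framework of [2], a bet depends on the outcomes known to the player and on fresh randomness. Past bets and payouts are not used. The crowd's randomness is independent of the coin and of the insiders' randomness.

Suppose that $J$ crowd members and $j$ insiders back Heads, and the other insiders pass. If Heads has probability $p$, the insiders' joint expected gain is

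$$G_j^+(p,J)=j\Big[\frac{p(n+j)}{J+j}-1\Big]=j\,\frac{np-J-j(1-p)}{J+j}.\tag{1}$$

If the $j$ insiders back Tails, it is $G_j^-(p,J)=G_j^+(1-p,n-J)$.

We describe the insiders' arrangement by a set $\mathcal K=\{j_1<\dots<j_L=k\}$ of positive integers. In each round, either all pass or some number $j\in\mathcal K$ of them back a common side. Two cases matter most:

- **Copies**, $\mathcal K=\{k\}$. All insiders act identically. A lone data holder is the case $k=1$.
- **Team**, $\mathcal K=\{1,\dots,k\}$. The insiders also choose how many tickets to buy.

With $j_0=0$, define

$$\Delta_i=j_i-j_{i-1},\qquad m_i=j_i+j_{i-1},\qquad \Lambda_{\mathcal K}=\sum_{i=1}^L\frac{\Delta_i}{m_i}.\tag{2}$$

Thus $\Lambda_{\mathcal K}=1$ for copies, and $\Lambda_{\mathcal K}=1+\frac13+\dots+\frac1{2k-1}$ for a team.

The payoff of copies does not require collusion. The gain per ticket $G_j^\pm/j$ is non-increasing in $j$. So if $k$ equally informed players decide separately whether to back a given side, a symmetric equilibrium pays them in total the positive part of the expected $G_k^\pm$, exactly as if they acted together.

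### B. Fair price of a copy

If $J$ has law $\pi$, the insiders' best expected gain is

$$\Gamma_\pi(p)=\max\Big\{0,\ \max_{j\in\mathcal K,\,\pm}\mathbb E_\pi G_j^\pm(p,J)\Big\},\tag{3}$$

which is convex in $p$. Let $\rho$ have a known prior, and let $p_t$ be its posterior mean given $S_t$ and the string. Define

$$v_t(h)=\min_\pi\mathbb E\big[\Gamma_\pi(p_t)\mid S_t=h\big],\qquad V_{\mathcal K}=\sum_{t<M}\mathbb E\,v_t(S_t).\tag{4}$$

Bets do not affect later information, and the crowd has finitely many actions in each round. By the minimax theorem, $V_{\mathcal K}$ is both the least gain to which a crowd can hold the insiders and the gain that they can guarantee against every crowd. We write $V_k$ for $V_{\{k\}}$.

Without data nothing can be guaranteed: if $p$ is public, the split $J=\min\{n,\lfloor(n+1)p\rfloor\}$ makes every $G_j^\pm\le0$. We now apply the pricing principle of [2] to these guaranteed gains. For a full copy, after which seller and buyer act identically, it gives

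$$\Psi_{\min}=V_1-\tfrac12V_2,\qquad \Psi_{\max}=\tfrac12V_2.\tag{5}$$

Both are non-negative, since $G_2^\pm/2\le G_1^\pm$. The surplus from the sale is $\Psi_{\max}-\Psi_{\min}=V_2-V_1$.

### C. Interim summary

We keep the fee, the payout rule and the pricing principle of [2]. We let the crowd learn and the insiders pass. Gains are averaged over the joint law of the bias, the string and the future tosses.

The common-side restriction is necessary for a ceiling on joint gains. Take $n$ odd and a coin publicly known to be fair. Two players on opposite sides then jointly gain

$$\frac{(n+2)^2}{2(J+1)(n-J+1)}-2\ \ge\ \frac{2}{(n+1)(n+3)}$$

in every round. This is a return on coordination, as in [8], and uses no data. Theorem 3 below concerns self-interested players and does allow opposite bets.

## IV. Summary of results

Write $z_+=\max\{z,0\}$, and set

$$\nu=n+\tfrac12,\qquad q_t=\frac{S_t+1}{t+2}.$$

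In the *ladder strategy*, crowd member $i\in\{1,\dots,n\}$ backs Heads in round $t$ with probability

$$g_i=\min\big\{1,\ (\nu q_t+\tfrac34-i)_+\big\}.\tag{6}$$

At most one member randomizes. The rule needs no communication during play, and no knowledge of the prior, $R$, $M$ or $k$.

**Theorem 1 (ceiling).** *There is an absolute constant $C$ with the following property. For all $n\ge1$, $\rho\in[0,1]$, $M$ and $\mathcal K$, insiders with arrangement $\mathcal K$ have total expected gain at most*

$$\Lambda_{\mathcal K}\,n+Ck\log(2n)\tag{7}$$

*against the ladder strategy, even if they know $\rho$.*

For $k=1$ this includes a data holder who bets in every round, as in [2].

To state the matching result, let $Z$ be a standard Gaussian variable. For $0<q<1$ define

$$\ell_q(d)=\max\Big\{0,\ \max_{j\in\mathcal K}\frac{j\,(d-j(1-q))}{q},\ \max_{j\in\mathcal K}\frac{j\,(-d-jq)}{1-q}\Big\},\tag{8}$$

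$$w_q(s)=\min_{c\in\mathbb R}\mathbb E\,\ell_q\big(\sqrt{q(1-q)}\,sZ+c\big),\qquad s_a(\tau)=\sqrt{\frac1\tau-\frac1{\tau+a}}.\tag{9}$$

**Theorem 2 (guaranteed gain).** *Fix $\mathcal K$ and a prior with continuous density $f$ on $[0,1]$. Let $n\to\infty$ with $R/n^2\to a\in(0,\infty]$ and $M/n^2\to b\in(0,\infty]$. Then*

$$\frac{V_{\mathcal K}}n\longrightarrow\mathcal V_{\mathcal K}(a,b)=\int_0^1dq\,f(q)\int_0^bd\tau\;w_q\big(s_a(\tau)\big).\tag{10}$$

**Corollary.** *The limits in Theorem 2 have the following properties.*

*(i) For copies, $\mathcal V_k(a,b)=\mathcal V_1(k^2a,k^2b)$. This is strictly increasing in $k$ unless $a=b=\infty$. In that case it is a constant $c_f$ independent of $k$, and*

$$\int_0^1 2\min\{q,1-q\}f(q)\,dq\ \le\ c_f\ \le\ 1.$$

*(ii) Along priors converging weakly to the point mass at $1/2$,*

$$\mathcal V_{\mathcal K}(\infty,\infty)\to\Lambda_{\mathcal K},\qquad \mathcal V_1(\infty,b)\to1-\mathbb E\big(|Z|-\sqrt b\big)_+^2,\tag{11}$$

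*and, for finite $a$,*

$$\mathcal V_1(a,\infty)\to\mathbb E\Big[\sqrt a\,|Z|\operatorname{arsinh}\frac{2|Z|}{\sqrt a}-\frac{\sqrt{a^2+4aZ^2}-a}{2}\Big].\tag{12}$$

By (11), no crowd strategy based on past outcomes can lower the coefficient $\Lambda_{\mathcal K}$ in Theorem 1. By (i), selling one copy has the same effect on the joint limiting gain as quadrupling both the string and the horizon. The sale therefore has two regimes.

- **Symbiosis ($a$ or $b$ finite).** The fair prices fill a range of limiting width $\mathcal V_1(4a,4b)-\mathcal V_1(a,b)>0$ pots. For small $b$, the second limit in (11) behaves as $\sqrt{8b/\pi}$, so a copy nearly doubles the joint gain. This is the counterpart of the crowded phase of [2], with gains growing as the square root of the horizon.
- **Saturation ($a=b=\infty$).** Both $\Psi_{\min}/n$ and $\Psi_{\max}/n$ tend to $c_f/2$. The range closes on a single price of at most half a pot, and approaches half a pot for nearly fair coins. For the uniform prior of [2], the price is at least a quarter of a pot. No fixed number of copies raises the joint gain to leading order. Even as a team, seller and buyer obtain at most $4/3$ pots.

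The ladder protects the crowd as a whole, and we do not claim that it is an equilibrium. A ceiling of the same order is nevertheless compatible with every player being self-interested.

**Theorem 3 (equilibrium).** *For $0<\delta<1/2$ there are $n_\delta$ and $C_\delta$ with the following property. Let the prior be supported in $[\delta,1-\delta]$, let $n\ge n_\delta$, and let $M$ and $0\le r\le R$ be finite. Suppose that a seller holds $R$ outcomes and a buyer holds the last $r$ of them, and that each may back either side or pass. Then the $(n+2)$-player game has a Bayes–Nash equilibrium in which the seller and the buyer each have total expected gain in $[0,C_\delta n]$. The same holds with the buyer absent.*

The case $r=0$ describes the game before the sale. Both price limits computed from these equilibria are therefore at most $C_\delta n$. With the buyer absent, the seller earns at least $V_1$ in every equilibrium. So the order $n$ is exact when the prior also has a continuous density and $R,M\ge n^2$.

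## V. Calculation of the ceiling

We prove Theorem 1. Write $\Gamma_t$ for (3) under the ladder in round $t$. Given $\rho$ and the past, the insiders' expected gain in that round is at most $\Gamma_t(\rho)\ge0$. It suffices to bound $\sum_{t\ge0}\mathbb E\,\Gamma_t(\rho)$.

### A. A single round

Under (6), $J$ is supported on two consecutive integers. Its mean $\mu$ is $\nu q_t-\frac14$ truncated to $[0,n]$. Since $n-(\nu q_t-\frac14)=\nu(1-q_t)-\frac14$, Heads and Tails play symmetric roles, and we treat Heads.

Let $\beta$ be the fractional part of $\mu$. Direct calculation gives

$$\mathbb E\frac1{J+j}=\frac1{\mu+j-\epsilon_j},\qquad \epsilon_j=\frac{\beta(1-\beta)}{\mu+j+1-2\beta}\le\min\Big\{\frac15,\frac1{4\mu}\Big\}.\tag{13}$$

For the inequality, note that the denominator of $\epsilon_j$ is at least $\max\{2-\beta,\mu\}$, and that $5\beta(1-\beta)\le2-\beta$.

Let $\epsilon\le1/5$ be an upper bound on all the $\epsilon_j$, and put $u=1-p$. If $\mu=n$, bets on Heads have non-positive gain. Otherwise $\mu\ge\nu q_t-\frac14$, so $\mu+j-\epsilon_j\ge\nu q_t$, and

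$$\mathbb E\,G_j^+(p,J)\le\frac{j\,(D-ju)_+}{\nu q_t},\qquad D=\nu(p-q_t)+\frac u2-\frac14+\epsilon.$$

The definitions (2) give the telescoping identity

$$j_l(D-j_lu)=\sum_{i\le l}\Delta_i(D-m_iu).\tag{14}$$

Hence the best gain on Heads is at most

$$\sum_i\Delta_i\frac{(p-q_t-\alpha_i)_+}{q_t},\qquad \alpha_i=\frac{(m_i-\frac12)u+\frac14-\epsilon}{\nu}\ \ge\ \alpha_0:=\frac1{20\nu}.\tag{15}$$

The mirror image of (15) holds for Tails. Since $\sum_i\Delta_i=k$, we also obtain the cruder bound

$$\Gamma_t(p)\le k\,\frac{(|p-q_t|-\alpha_0)_+}{q_t(1-q_t)}.\tag{16}$$

### B. Summing over the rounds

Take $p=\rho$. Appendix A shows that, for every $\alpha>0$,

$$\sum_{t\ge0}\mathbb E\frac{(p-q_t-\alpha)_+}{q_t}\le\frac{1-p}{2\alpha}+3+2\big(\log\tfrac1\alpha\big)_+.\tag{17}$$

For a fixed $\epsilon$, the expectations of (15) and its mirror image therefore sum over $t$ to at most

$$\nu\sum_i\Delta_i\big[\psi_{i,\epsilon}(p)+\psi_{i,\epsilon}(1-p)\big]+2k\big(3+2\log(20\nu)\big),\tag{18}$$

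where

$$\psi_{i,\epsilon}(u)=\frac{u}{(2m_i-1)u+\frac12-2\epsilon}.$$

The choice $\epsilon=1/5$ is always valid. For $n<500$ it makes (18) $O(k)$, so assume $n\ge500$. There are two cases.

*Strong bias: $\min\{p,1-p\}\le1/100$.* Keep $\epsilon=1/5$. Since $\psi_{i,\epsilon}$ is increasing, the bracket in (18) is at most

$$\psi_{i,\epsilon}(1)+\psi_{i,\epsilon}(\tfrac1{100})=\frac1{2m_i-\frac9{10}}+\frac1{2m_i+9}\le\frac1{m_i}.$$

The last inequality is equivalent to $m_i\ge1$. This proves (7).

*Moderate bias: $1/100<p<99/100$.* By Hoeffding's inequality, $q_t\notin[1/200,199/200]$ has probability at most $2e^{-t/20000}$. Since (16) gives $\Gamma_t\le2k(t+2)$, these events contribute $O(k)$ in total.

Outside these events, both $\mu$ and $n-\mu$ are at least $n/400$, so (13) allows $\epsilon=100/n$. We have $\psi_{i,\epsilon}\le\psi_{i,0}/(1-4\epsilon)$. Concavity of $\psi_{i,0}$ gives

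$$\psi_{i,0}(p)+\psi_{i,0}(1-p)\le2\psi_{i,0}(\tfrac12)=\frac1{m_i}.$$

The first term of (18) is thus at most $\nu\Lambda_{\mathcal K}/(1-400/n)=\Lambda_{\mathcal K}n+O(k)$. This completes the proof of Theorem 1. ∎

The bound extends to a binary Markov chain of known order $d$ whose initial $d$ outcomes are public. The crowd runs a separate ladder for each of the $2^d$ contexts. Generate the chain by giving each context its own independent sequence of tosses, read on successive visits. The gain in each context is then bounded by the non-negative series just estimated. The total is at most $2^d$ times (7), so a lone data holder earns at most one pot per unknown transition probability, to leading order.

## VI. Guaranteed wealth changes in a large crowd

We prove Theorem 2. For $\tau>0$ and $0<q<1$, put $t=\lfloor\tau n^2\rfloor$ and $h=\lfloor q(t+1)\rfloor$. Then (4) becomes

$$\frac{V_{\mathcal K}}n=\int_0^{M/n^2}\!d\tau\int_0^1dq\;I_n(q,\tau),\qquad I_n=(t+1)\,\mathbb P(S_t=h)\;n\,v_t(h).\tag{19}$$

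Let $\mathbb E_0$ denote expectation given $S_t=h$ under the *uniform* prior. Under $\mathbb E_0$, the bias has law $\mathrm{Beta}(h+1,t-h+1)$, with mean $q_t=(h+1)/(t+2)\to q$. Bayes' formula gives

$$(t+1)\,\mathbb P(S_t=h)=\mathbb E_0f(\rho)\to f(q).$$

The true conditional law has density $f(\rho)/\mathbb E_0f(\rho)$ with respect to the uniform-prior one. We apply dominated convergence to (19).

### A. An integrable bound

Set $T=t+2\ge\tau n^2$ and $\kappa=q_t(1-q_t)\ge q(1-q)/4$. The central moments of the Beta law are

$$\mathbb E_0(\rho-q_t)^2=\frac{\kappa}{T+1},\qquad \mathbb E_0(\rho-q_t)^4=\frac{3\kappa[(T-6)\kappa+2]}{(T+1)(T+2)(T+3)}\le\frac{3\kappa}{T^2}.\tag{20}$$

Use the ladder as a candidate in (4). Jensen's inequality gives $I_n\le n\,\mathbb E_0[f(\rho)\Gamma_t(\rho)]$. Now combine (16), (20) and $(|z|-\alpha_0)_+\le\min\{|z|,z^4/\alpha_0^3\}$ to obtain

$$I_n\le C'k\|f\|_\infty\min\Big\{\frac1{\sqrt{\tau q(1-q)}},\ \frac1{\tau^2}\Big\},$$

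with $C'$ absolute. This is integrable on $(0,1)\times(0,\infty)$.

At fixed $(q,\tau)$, the same estimates show that $\mathbb E_0[(n\Gamma_t(\rho))^2]$ is bounded. If $f(q)=0$, the Cauchy–Schwarz inequality therefore gives $I_n\to0$.

### B. The limit of one round

Suppose that $f(q)>0$. Condition on $S_t=h$, and put $D_n=n(p_t-q_t)$. Appendix B shows that

$$D_n\Rightarrow D_\infty:=\sqrt{q(1-q)}\,s_a(\tau)Z,\qquad \limsup_n\mathbb E D_n^2<\infty.\tag{21}$$

It remains to prove that $nv_t(h)\to\min_c\mathbb E\,\ell_q(D_\infty+c)$.

*Upper bound.* Fix $c$. Let $\pi$ be supported on two consecutive integers and have mean $nq_t-c$. By (1),

$$n\,\mathbb E_\pi G_j^+(p_t,J)=\frac{j\,(D_n+c-j(1-q))}{q}+o(1)(1+|D_n|),\tag{22}$$

where the $o(1)$ is uniform in $D_n$ and in bounded $c$. The corresponding expansion holds for Tails. Hence $n\Gamma_\pi(p_t)=\ell_q(D_n+c)+o(1)(1+|D_n|)$. As $\ell_q$ is Lipschitz, (21) gives $\limsup nv_t(h)\le\mathbb E\,\ell_q(D_\infty+c)$.

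*Lower bound.* Let $\pi_n$ be any laws on $\{0,\dots,n\}$, with means $\mu_n$. Both $G_j^+$ and $G_j^-$ are convex in the real variable $J\in[0,n]$. Therefore

$$\Gamma_{\pi_n}(p_t)\ge\max\Big\{0,\ \max_{j,\pm}G_j^\pm(p_t,\mu_n)\Big\}.$$

From any subsequence, extract a further one along which $c_n=nq_t-\mu_n$ converges in $[-\infty,\infty]$.

If the limit $c$ is finite, expansion (22) also holds for $nG_j^+(p_t,\mu_n)$, and similarly for Tails. Thus $\liminf n\,\mathbb E\,\Gamma_{\pi_n}(p_t)\ge\mathbb E\,\ell_q(D_\infty+c)$.

If $c_n\to+\infty$, then (1) gives

$$n\Gamma_{\pi_n}(p_t)\ge\frac{nk}{n+k}\,(D_n+c_n-k)_+,$$

which tends to infinity in probability. The case $c_n\to-\infty$ is symmetric.

Hence $I_n\to f(q)\,w_q(s_a(\tau))$, and Theorem 2 follows. ∎

The Corollary is derived in Appendix C.

## VII. A ceiling in equilibrium

We prove Theorem 3. Bets affect neither later outcomes nor later information. It is therefore enough to construct a one-round equilibrium after each public history.

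Fix such a history and condition on it. In this section, $q\in[\delta,1-\delta]$ is the public posterior mean of $\rho$, and $p$ is the seller's. Define

$$Y=(n+1)|p-q|,\qquad Y'=\mathbb E[Y\mid\text{buyer's string}],\qquad Y''=\mathbb EY.$$

If the buyer is absent, use $Y'=Y''$ and omit the buyer's actions below.

### A. Incentives

Let $B$ be an integer, to be chosen depending only on $\delta$. Let $J_0=\lfloor nq-B/2\rfloor$ crowd members back Heads. Another $B$ members, the *mixers*, back Heads independently with probability $g$. The rest back Tails. We parametrize $g$ by

$$e=J_0+Bg-(n+1)q+\tfrac12,\qquad\text{so that}\qquad |g-\tfrac12|\le\frac{|e|+2}{B}.$$

All $o(1)$ terms below are uniform as $n\to\infty$ with $\delta$ and $B$ fixed.

For large $n$, each side carries at least $\delta n/2$ tickets. So there is $C_1\ge1$, depending only on $\delta$, such that the entry of one or two insiders changes the payout of any other ticket by at most $C_1/(2n)$.

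Let $A$ be a mixer's expected gain on Heads minus that on Tails. The mixer faces $J'=J_0+\mathrm{Bin}(B-1,g)$ other crowd tickets on Heads. With no insider betting, $A=n\,\mathbb E[q/(J'+1)-(1-q)/(n-J')]$. Expanding around $J'=nq$ and allowing for the insiders gives

$$\Big|nA+\frac{e+\frac12-g}{q(1-q)}\Big|\le C_1\,\mathbb P(\text{some insider bets})+o(1).\tag{23}$$

Next consider an insider who bets alone, with a posterior mean $\tilde p$ satisfying $(n+1)|\tilde p-q|\le\frac18$. Since $\mathbb E(J+1)=(n+1)q+e+\frac12$, for $|e|\le\frac14$ we have

$$n\,\mathbb E\,G_1^+(\tilde p,J)=\frac{(n+1)(\tilde p-q)-e-\frac12}{q}+o(1)\le-\frac18+o(1).\tag{24}$$

The same upper bound holds for Tails.

### B. Construction of the equilibrium

Put $\eta=1/(128C_1)$ and $B=\lceil8(C_1+3)\rceil$. Call the history *late* if $Y''\le\eta^2$. At a late history, call the buyer *quiet* if $Y'\le\eta$, and call the seller *quiet* if both $Y'\le\eta$ and $Y\le\frac18$. Each insider can tell whether they are quiet, because the seller knows the buyer's string.

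Consider a restricted game. At a late history, $e\in[-\frac14,\frac14]$ and quiet insiders must pass. At any other history, $e\in[-C_1-1,C_1+1]$ and the insiders are unrestricted. In both cases $|g-\frac12|\le\frac18$.

For large $n$, whatever the insiders do in this game, $A>0$ at the left endpoint of the interval and $A<0$ at the right endpoint. Indeed, the fraction in (23) has the sign of $e$ there, and modulus at least $4(|e|-\frac18)$. At a non-late history this exceeds $C_1+3$. At a late history it is $\frac12$, while Markov's inequality gives

$$C_1\mathbb P(\text{some insider bets})\le C_1(\eta+8\eta^2)\le\tfrac1{64}.$$

Apply Kakutani's theorem to the following correspondence. Each of the finitely many insider types chooses a permitted best response, and $e$ is replaced by a maximizer of $e'\mapsto e'A$ on its interval. By the endpoint signs, a fixed point has $A=0$. We check that it is an equilibrium of the unrestricted round.

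*The crowd.* The mixers are indifferent. The advantage of Heads decreases with the number of other crowd tickets on Heads. For a member backing Heads, a mixer and a member backing Tails, these numbers are stochastically ordered as

$$J_0-1+\mathrm{Bin}(B,g)\ \preceq\ J_0+\mathrm{Bin}(B-1,g)\ \preceq\ J_0+\mathrm{Bin}(B,g).$$

They are independent of the coin and of the insiders' bets. So no crowd member gains by switching.

*A quiet seller.* The buyer is also quiet and passes. By (24), passing is optimal.

*A quiet buyer.* Their posterior mean satisfies $(n+1)|\tilde p-q|\le Y'\le\eta$. The seller bets with conditional probability at most $8\eta$. By (24), $n$ times the gain from either bet is at most $-\frac18+8C_1\eta+o(1)<0$, so passing is optimal.

All other insider types were unrestricted, and already play best responses.

### C. The insiders' total gain

We now average over public histories as well. An insider bets only if $Y^*:=\max\{Y,Y',Y''\}>\eta^2$. The number of tickets on Heads is always $nq+O(B)$. Given the seller's information, a ticket therefore gains at most $C_2(1+Y)/n$ in expectation, where $C_2$ and the constants below depend only on $\delta$. By conditional Jensen, an insider's expected gain in round $t$ is at most

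$$\frac{C_2}{n}\,\mathbb E\big[(1+Y^*)\mathbf 1\{Y^*>\eta^2\}\big]\le\frac{C_3}{n}\min\{\mathbb EY,\ \mathbb EY^4\}.$$

Both $p$ and $q$ are conditional expectations of $\rho$ given information that includes $S_t$. Hence, for $t\ge1$,

$$\|p-q\|_4\le2\|\rho-S_t/t\|_4\le2t^{-1/2}.$$

The gain in round $t\ge1$ is thus at most $C_4\min\{t^{-1/2},n^3t^{-2}\}$, and the gain in round $0$ is bounded. Splitting the sum at $t=n^2$ gives a total of at most $C_\delta n$. The total is non-negative because passing is allowed. ∎

## VIII. Conclusions and Outlook

The linear growth of the value of data in [2] depends on the crowd not learning. With independent tosses and a crowd following the ladder rule, a data holder with one ticket per round earns at most one pot to leading order, for any string and any horizon. If the holder may pass and the crowd uses only outcomes, this constant cannot be improved. Under the same assumptions, the surplus from a copy is controlled by $R/n^2$ and $M/n^2$, and vanishes to leading order when both diverge.

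Several questions remain open. Theorem 3 constructs one equilibrium, with an unoptimized constant, and says nothing about the others. We have not found the exact limiting price of a proper sub-string. A crowd that also studied its payouts could infer the insiders' bets. Theorem 1 would remain valid, but the lower bound might fall, and the problem would come closer to the bidding games of [11–13]. Finally, we do not know whether one pot per parameter is optimal for Markov chains.

## Appendix A: Calculation of the summed estimation error

We prove (17). Let $X_l$ be a random walk started at $0$, with i.i.d. increments of mean $-\alpha<0$ and finite variance. Spitzer's identity [16] and Kingman's inequality [17] state, respectively, that

$$\sum_{l\ge1}\frac{\mathbb E(X_l)_+}{l}=\mathbb E\sup_{l\ge0}X_l\qquad\text{and}\qquad\mathbb E\sup_{l\ge0}X_l\le\frac{\operatorname{Var}X_1}{2\alpha}.\tag{A1}$$

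The left side of (17) vanishes unless $0<\alpha<p\le1$, so assume this. Take $X_l=l(p-\alpha)-S_l$ and $l=t+1$. We have

$$\frac{(p-q_t-\alpha)_+}{q_t}=\frac{\big((l+1)(p-\alpha)-(S_t+1)\big)_+}{S_t+1},\qquad \frac{\mathbb P(S_t=h)}{h+1}=\frac{\mathbb P(S_l=h+1)}{lp}.$$

It follows that

$$\mathbb E\frac{(p-q_t-\alpha)_+}{q_t}\le\frac{\mathbb E(X_l+p)_+}{lp}\le\frac{\mathbb E(X_l)_+}{lp}+\frac{\mathbb P(X_l>-p)}{l}.$$

By (A1), the first terms sum to at most $(1-p)/(2\alpha)$.

For the second terms, put $l_0=\lceil2/\alpha^2\rceil\le3/\alpha^2$. When $l>l_0$ we have $l\alpha-p\ge l\alpha/2$, so Chebyshev's inequality gives $\mathbb P(X_l>-p)\le1/(l\alpha^2)$. These terms therefore sum to at most

$$1+\log l_0+\frac1{\alpha^2l_0}\le3+2\log\frac1\alpha.$$

This proves (17).

## Appendix B: Asymptotics of the insiders' estimate

We prove (21), in the notation of Section VI. Under the uniform prior, the normal approximation to the Beta law shows that $n(\rho-q_t)$ tends to a centered Gaussian of variance $q(1-q)/\tau$. The density $f(\rho)/\mathbb E_0f(\rho)$ tends to $1$ in $L^1$, so limits in law are the same under both priors. This settles convergence in law when $R=\infty$, where $p_t=\rho$.

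For finite $R$, let $H$ count the Heads in the string. The posterior mean $p^0$ under the uniform prior satisfies

$$p^0-q_t=\frac{R}{T+R}\Big[\Big(\frac HR-\rho\Big)+(\rho-q_t)\Big].$$

Given $\rho$, the binomial central limit theorem applies to $n(H/R-\rho)$, uniformly for $\rho$ near $q$. The limiting variance is $q(1-q)/a$, read as $0$ if $a=\infty$. The two terms in brackets are therefore asymptotically independent. Hence $n(p^0-q_t)$ tends to a centered Gaussian of variance

$$q(1-q)\Big(\frac a{\tau+a}\Big)^2\Big(\frac1a+\frac1\tau\Big)=q(1-q)\,s_a(\tau)^2.$$

Under the prior $f$, Bayes' formula gives

$$p_t-p^0=\frac{\operatorname{Cov}_0(\rho,f(\rho)\mid H)}{\mathbb E_0[f(\rho)\mid H]}.$$

The denominator tends to $f(q)>0$ in probability. The numerator has $L^1$ norm at most $(\operatorname{Var}_0\rho\,\operatorname{Var}_0f(\rho))^{1/2}=o(1/n)$. So $n(p_t-p^0)\to0$ in probability, and $D_n\Rightarrow D_\infty$.

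Finally, for every $R$, Jensen's inequality and (20) give

$$\mathbb ED_n^2\le n^2\,\frac{\|f\|_\infty\operatorname{Var}_0\rho}{\mathbb E_0f(\rho)}=O(1).$$

## Appendix C: Explicit expressions for the limiting gains

We prove the Corollary. The function $w_q$ is convex, being a partial minimum of a jointly convex function. It vanishes at $s=0$ and is positive for $s>0$, so it is strictly increasing. We will use the elementary integral

$$\int_0^\infty\Big(\frac z{\sqrt\tau}-m\Big)_+d\tau=\frac{z_+^2}{m}\qquad(m>0).\tag{C1}$$

Since the $m_i$ increase, (14) gives

$$\ell_q(d)=\sum_i\Delta_i\Big[\frac{(d-m_i(1-q))_+}{q}+\frac{(-d-m_iq)_+}{1-q}\Big].\tag{C2}$$

Let $W(q)$ denote the inner integral in (10). Using $s_a(\tau)\le\tau^{-1/2}$, the choice $c=0$ in (9), and (C1), we get $W(q)\le\Lambda_{\mathcal K}$ for every $q$.

*Part (i).* Let superscripts indicate $\mathcal K$. Equation (8) gives $\ell_q^{\{k\}}(d)=k^2\ell_q^{\{1\}}(d/k)$, and hence $w_q^{\{k\}}(s)=k^2w_q^{\{1\}}(s/k)$. Also $s_a(\tau)/k=s_{k^2a}(k^2\tau)$. A change of variable in (10) proves the scaling relation. Strict monotonicity in $k$, when $a$ or $b$ is finite, follows because $w_q$ is positive and strictly increasing on $(0,\infty)$.

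Now take $k=1$ and $a=b=\infty$. Substituting $\tau=q(1-q)\theta$ and shifting $c$ gives

$$W(q)=\int_0^\infty d\theta\ \min_c\mathbb E\Big[(1-q)\Big(\frac Z{\sqrt\theta}+c\Big)_++q\Big(-\frac Z{\sqrt\theta}-c-1\Big)_+\Big].$$

The integrand is a minimum of affine functions of $q$, so $W$ is concave. It is non-negative, and $W(1/2)=1$ by the calculation below. Thus $2\min\{q,1-q\}\le W(q)\le1$, which gives the bounds on $c_f$.

*Part (ii).* The objective in (9) is continuous, and tends to infinity with $|c|$ locally uniformly in $q$. So $w_q(s)$ is continuous in $q$. For $q$ in a compact subset of $(0,1)$, the choice $c=0$ bounds $w_q(s_a(\tau))$ by a constant times $\min\{\tau^{-1/2},\tau^{-2}\}$. Hence $W$ is continuous and bounded on $(0,1)$, and (10) tends to $W(1/2)$ as the prior concentrates.

At $q=1/2$, the function $\ell_q$ is even and convex, so $c=0$ is optimal. By (C2),

$$w_{1/2}(s)=\sum_i\Delta_i\,\mathbb E(s|Z|-m_i)_+.$$

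For $a=b=\infty$, (C1) gives $W(1/2)=\sum_i\Delta_i/m_i=\Lambda_{\mathcal K}$.

For $k=1$ and $a=\infty$,

$$\int_0^b\Big(\frac{|Z|}{\sqrt\tau}-1\Big)_+d\tau=Z^2-\big(|Z|-\sqrt b\big)_+^2,$$

and taking expectations completes (11).

For $k=1$, $b=\infty$ and finite $a$, the quantity $s_a(\tau)|Z|-1$ is positive exactly when $\tau<\tau_*=(\sqrt{a^2+4aZ^2}-a)/2$. The substitution $\tau=a\sinh^2\theta$ gives

$$\int_0^{\tau_*}s_a(\tau)\,d\tau=\sqrt a\,\operatorname{arsinh}\frac{2|Z|}{\sqrt a}.$$

Multiplying by $|Z|$, subtracting $\tau_*$ and taking expectations yields (12). ∎
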